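\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{{\rm sgn}}
\newcommand{\supp}{{\rm supp}}

\title{The exact price of adversarial sign flips in efficient\\ one-bit compressive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many loss functions have been proposed to protect one-bit compressive sensing against
flipped signs. We determine which one is best, and how much protection an efficient
decoder can give. Let an adversary flip a fraction $r$ of the signs of $m$ Gaussian
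measurements of an $s$-sparse signal. When $m$ is nearly linear in $s$, the optimal angular
error $\theta$ solves $r=\PP\{z^2>2\ln2+t^2\cot^2\theta\}$, where $t$ and $z$ are independent
standard normal variables. It is about $4.76r$ for small $r$ and reaches $\pi/2$ at
$r\approx0.239$. A polynomial-time method based on an inverse hyperbolic sine loss attains this
error for all signals and flip patterns at once, without knowing the sparsity or the covariance
of the measurements, and this loss is essentially the only optimal one. Under a bipartite planted
clique conjecture, no polynomial-time decoder does better from $s^{2-\delta}$ correlated
measurements, although exhaustive search does. For uncorrelated measurements we obtain the whole
trade-off. For every integer $k$ there is a curve $\Theta_k(r)$ that an efficient list decoder attains
from $\widetilde O(s^k)$ measurements and that statistical query algorithms cannot beat
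from $s^{k+1-\delta}$ measurements.
\end{abstract}

\section{Introduction}

One-bit compressive sensing (CS) \cite{BB08} seeks a sparse vector $x\in\mathbb{R}^n$ when only the
signs of $m$ linear measurements have been stored. A flipped sign is the worst error that such a
measurement can suffer, and most models in the area are built around a loss function meant to
limit its effect. We ask how far this effect can be limited by an efficient decoder.

The rows $a_1,\ldots,a_m$ of the measurement matrix $\Phi$ are independent samples of $N(0,\Sigma)$,
where $\Sigma$ has condition number at most $\kappa$. A pair $(x,b)$ with $b\in\{-1,1\}^m$ is
called \emph{admissible} if
\[
 x\ne0,\qquad \|x\|_0\le s\qquad{\rm and}\qquad \|b-\sgn(\Phi x)\|_0\le rm .
\]
The flips may depend on $\Phi$ and $x$ in any way, and signs changed by noise before quantization
count as flips. The error of an estimate $u$ is the angle $\angle(u,x)$ in the inner product
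$\langle u,x\rangle_\Sigma:=u^{\mathbb T}\Sigma x$. Thus $\angle(u,x)/\pi$ is the Hamming error on fresh
measurements, and for $\Sigma=I$ the distance between the normalized vectors is $2\sin(\angle(u,x)/2)$.

\subsection{Review of related works}

The losses in use include the one-sided $\ell_1$ and $\ell_2$ losses \cite{JLBB13}, the linear loss
\cite{PV13}, the pinball loss \cite{HSYS} and the one-sided zero-norm loss \cite{Dai16}.
Chen, Liang and Pan \cite{CLP}, whose paper is our starting point, argued that convex losses charge too
much for a flipped sample. They proposed the capped difference-of-convex (DC) loss
$\min\{\max(0,-t),\sigma\}$, proved convergence of a proximal gradient method for a smoothed and zero-norm
regularized version of it, and observed good performance at high flip ratios for both correlated and
uncorrelated Gaussian matrices. They left the statistical error open. Their comparison raises two
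questions. Which shape of loss resists sign flips best? Could an efficient method of another kind
resist them better?

The known guarantees give only the order of the error. For $\Sigma=I$, binary iterative hard
thresholding has uniform error $\widetilde O(s/m)+O(r\sqrt{\log(1/r)})$ \cite{MM24}; see also
\cite{CY24,MM26}. Methods that concentrate on samples near the current hyperplane \cite{ABL17}
have error $O(r)$ for sparse signals \cite{ABHZ16,Shen21}, and order $r$ is unavoidable
(see, e.g., \cite{CMY26}). The closest work on losses is \cite{DKTZ20}. It shows that stationary points
of a sigmoid loss have error $O(r)$ up to sign, whereas monotone convex losses can have error
$\Omega(r\sqrt{\log(1/r)})$. Without sparsity, the misclassification rate can be brought within
any constant factor of the optimum from polynomially many samples in $n$ \cite{Dan15}.
To our knowledge, the optimal constant, the largest tolerable flip ratio and the optimal loss were
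all unknown for efficient sparse recovery.

Several of our tools are borrowed. Comparing estimators by their worst-case bias is classical in
robust statistics \cite{MYZ89}. The duality between $L^1$ polynomial approximation and moment matching
is used for agnostic learning in \cite{DFTWW15,DKPZ21}. Directions are extracted from Hermite tensors
in \cite{DKKTZ21}, and iteratively in \cite{DIKZ25}. Our statistical query argument follows
\cite{FGRVX17,DKS17}. Our reduction uses the Gaussianization of \cite{MW15} and a variant of the
Bernoulli rotations of \cite{BB20}.

\subsection{Main contributions}

Let $t,z$ be independent standard normal variables and put $y_\theta:=\sgn(t\cos\theta+z\sin\theta)$.
One should think of $t$ as the measurement along the current estimate and of $z$ as the
measurement along the part of the signal that is still missing. Let $\mathcal B_k$ be the set of
measurable functions $\beta(t,z)\in[-1,1]$ with ${\rm Cov}(\beta,z^j\,|\,t)=0$ for $j=1,\ldots,k$. Define
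\begin{equation}\label{Rk}
 R_k(\theta):=\min_{\beta\in\mathcal B_k}\frac{1-\E[\beta y_\theta]}2
 \quad{\rm and}\quad
 \Theta_k(r):=\max\big\{\theta\in[0,\pi/2]\ |\ R_k(\theta)\le r\big\}.
\end{equation}
In words, $R_k(\theta)$ is the least flip ratio that makes the signs uncorrelated with the
first $k$ powers of $z$. The first curve has the closed form
\begin{equation}\label{R1}
 R_1(\theta)=\PP\big\{z^2>2\ln2+t^2\cot^2\theta\big\}.
\end{equation}
It increases to $r^*:=\PP\{z^2>2\ln2\}$, and numerical integration gives the following values.
\[
 \begin{array}{c|ccccc}
 \theta&15^\circ&30^\circ&45^\circ&60^\circ&90^\circ\\ \hline
 R_1(\theta)&0.055&0.108&0.157&0.198&0.239
 \end{array}
\]
The loss associated with this curve is
\begin{equation}\label{loss}
 \vartheta^\star_\sigma(t):=-\sigma\,{\rm arcsinh}(t/\sigma)\quad{\rm with}\quad
 \sigma=\sqrt{2\ln2}\,\tan\theta .
\end{equation}
Our results are as follows.
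\begin{itemize}
\item[{\bf(i)}] For every $r<r^*$, a polynomial-time method based on \eqref{loss} has error arbitrarily
close to $\Theta_1(r)$, for all admissible pairs at once (Theorem \ref{thm-one}). To reach error
$\theta$ it uses $\widetilde O(s/\theta)$ measurements, and it needs neither $s$ nor $\Sigma$.
Judged by their stationary points, all essentially different losses are strictly worse, the DC loss
included (Proposition \ref{prop-loss}).

\item[{\bf(ii)}] For $\Sigma=I$ and every $k$, a polynomial-time decoder that returns a list of
bounded length has error arbitrarily close to $\Theta_k(r)$ from $\widetilde O(s^k)$ measurements
(Theorem \ref{thm-list}). Efficient statistical query algorithms cannot beat $\Theta_k(r)$ from
$s^{k+1-\delta}$ measurements, even with very long lists (Theorem \ref{thm-sq}). In this sense the
optimal list error at $m=s^\alpha$ is a step function of $\alpha$. It equals $\Theta_k(r)$ for
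$k<\alpha<k+1$ and decreases to $\pi r$.

\item[{\bf(iii)}] Under a bipartite planted clique conjecture of \cite{BB20}, no polynomial-time decoder
that handles all bounded condition numbers beats $\Theta_1(r)$ from $s^{2-\delta}$ measurements
(Theorem \ref{thm-pc}). The obstacle is computational: for every $r\in(0,1/4)$, exhaustive search
beats $\Theta_1(r)$ from $O(s\log n)$ measurements (Proposition \ref{prop-search}).
\end{itemize}
Both of our efficient decoders take an upper bound on the flip ratio as an input.

\section{Notation and preliminaries}

We write $\varphi$ and $Q$ for the standard normal density and upper tail, $h_j$ for the orthonormal
Hermite polynomials, $e^j$ for the coordinate vectors, and $\ell:=2\ln2$. The symbol $\|\cdot\|$ means the
Euclidean or the spectral norm. Besides $\langle\cdot,\cdot\rangle_\Sigma$ we use the empirical inner product
$\langle u,h\rangle_m:=\langle\Phi u,\Phi h\rangle/m$, with the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_m$.
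Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line,
and $n\ge2$. Running times count arithmetic operations on real numbers. Bernstein's and Chevet's
inequalities, symmetrization, contraction and the VC inequality are used in their standard forms \cite{Ver18}.

\subsection{The curves $R_k$}

Let $\mathcal M_k$ be the space of functions $\sum_{j=1}^k\chi_j(t)h_j(z)$ with each $\chi_j$
bounded and Lipschitz.

\begin{lemma}\label{lem-dual}
The minimum in \eqref{Rk} is attained, and $1-2R_k(\theta)=\inf_{p\in\mathcal M_k}\E|y_\theta-p|$.
Moreover, $R_k$ is continuous, $R_k(\theta)$ increases to $\theta/\pi$ as $k\to\infty$, and
$\Theta_k(r)$ decreases to $\pi r$ for $r<1/2$.
\end{lemma}
\begin{proof}
The set $\mathcal B_k$ is the unit ball of the annihilator in $L^\infty$ of $\mathcal M_k\subseteq L^1$.
The first assertion is therefore the Hahn--Banach formula for the distance to a subspace. Continuity follows from
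$\E|y_\theta-y_{\theta'}|=2|\theta-\theta'|/\pi$. The sets $\mathcal B_k$ are weak-$*$ compact and decreasing.
By the completeness of the Hermite polynomials, their intersection consists of the functions of $t$ alone.
Hence $1-2R_k(\theta)$ decreases to $\E|\E[y_\theta|t]|=\E[y_\theta\,\sgn(t)]=1-2\theta/\pi$.
The convergence is uniform by Dini's theorem, which gives the last assertion.
\end{proof}

For $\theta\in(0,\pi/2]$, put $U(t):=\sqrt{\ell+t^2\cot^2\theta}$ and
$\beta_\theta(t,z):=y_\theta\,\sgn(U(t)-|z|)$. The value of $\ell$ is chosen so that
\begin{equation}\label{half}
 \varphi(U(t))=\tfrac12\varphi(t\cot\theta).
\end{equation}

\begin{lemma}\label{lem-R1}
\begin{itemize}
\item[(i)] The function $\beta_\theta$ is the unique minimizer in \eqref{Rk} for $k=1$, and \eqref{R1} holds.
\item[(ii)] $R_1(\theta)$ is a strictly increasing concave function of $\tan\theta$, and
$c\theta\le R_1(\theta)\le\theta/\pi$. As $\theta\to0$,
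$R_1(\theta)/\theta\to\sqrt{2/\pi}\,\E\sqrt{(z^2-\ell)_+}\approx0.210$.
\item[(iii)] $\Theta_2(r)<\Theta_1(r)$ for $0<r<r^*$, while $R_2(\pi/2)=r^*$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} Write $\xi=t\cot\theta$. If $|z|>U(t)$, then $|z|>|\xi|$ and $y_\theta=\sgn(z)$. So by \eqref{half},
\[
 \E[\beta_\theta z\,|\,t]=2\varphi(\xi)-4\varphi(U(t))=0,
\]
that is, $\beta_\theta\in\mathcal B_1$. Also $\beta_\theta=\sgn(y_\theta-p)$ a.s. for $p=z/U(t)\in\mathcal M_1$.
Every $\beta\in\mathcal B_1$ satisfies $\E[\beta y_\theta]=\E[\beta(y_\theta-p)]\le\E|y_\theta-p|$,
with equality exactly when $\beta=\beta_\theta$ a.s. Thus $R_1(\theta)=\PP\{|z|>U(t)\}$.

\noindent{\bf(ii)} Conditioning on $z$ gives $R_1(\theta)=\E\big[1-2Q\big(\tan\theta\sqrt{(z^2-\ell)_+}\big)\big]$.
This yields the monotonicity, the concavity and the limit, and hence
$R_1(\theta)\ge\min(1,\tan\theta)R_1(\pi/4)$. The upper bound is in Lemma \ref{lem-dual}.

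\noindent{\bf(iii)} Since $\beta_\theta-y_\theta$ is odd in $z$, we have
$\E[\beta_\theta(z^2-1)\,|\,t]=-2\xi\varphi(\xi)$. So $\beta_\theta\in\mathcal B_2$ if and only if $\theta=\pi/2$.
By uniqueness, $R_2>R_1$ on $(0,\pi/2)$, and the claims follow.
\end{proof}

\subsection{The optimal loss}

The \emph{weight} of a loss $\vartheta$ is the even function $w(t):=-\frac12[\vartheta'(t)+\vartheta'(-t)]$.
For $\theta\in(0,\pi/2)$, the weight of \eqref{loss} is
\[
 w_\sigma(t)=\frac{\sigma}{\sqrt{\sigma^2+t^2}}=\frac{\sqrt\ell}{U(t)} .
\]
For $\alpha\in(0,\pi)$, let $\gamma_\theta(\alpha):=\E[w_\sigma(t)zy_\alpha]=2\E[w_\sigma(t)\varphi(t\cot\alpha)]$. Then
\begin{equation}\label{gamma}
 \gamma_\theta(\alpha)\ge\gamma_\theta(\theta)\ \ {\rm for}\ \alpha\in[\theta,\pi-\theta],
 \qquad \gamma_\theta(\theta)\le2\E\varphi(t\cot\theta)=\sqrt{2/\pi}\,\sin\theta .
\end{equation}
The inequality $w_\sigma(t)|z|>\sqrt\ell$ means $|z|>U(t)$, so \eqref{half} gives the key identity
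\begin{equation}\label{key}
 2\,\E\big(w_\sigma(t)|z|-\sqrt\ell\big)_+=\gamma_\theta(\theta)-2\sqrt\ell\,R_1(\theta).
\end{equation}

In the next statement $a\sim N(0,I)$, $x$ is a unit vector, and $b$ is a random sign with flip
probability $\PP\{b\ne\sgn\langle a,x\rangle\}$. Losses are locally Lipschitz with derivatives of
polynomial growth. A unit vector $u$ is \emph{stationary} for $\vartheta$ if
$\E[\vartheta'(b\langle a,u\rangle)\,ba]$ is a multiple of $u$.

\begin{proposition}\label{prop-loss}
Fix $\theta\in(0,\pi/2)$ and let $\sigma$ be as in \eqref{loss}.
\begin{itemize}
\item[(i)] If the flip probability is less than $R_1(\theta)$, every stationary point of
$\vartheta^\star_\sigma$ makes an angle less than $\theta$ with $x$ or with $-x$.
\item[(ii)] Flips of probability $R_1(\theta)$ can make a point at angle $\theta$ from $x$ stationary
for all losses at once.
\item[(iii)] If the weight of $\vartheta$ is not a.e. a nonzero multiple of $w_\sigma$, flips of
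probability less than $R_1(\theta)$ can make such a point stationary for $\vartheta$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $x=u\cos\alpha+v\sin\alpha$ with a unit vector $v\perp u$, and set $t=\langle a,u\rangle$, $z=\langle a,v\rangle$.
We have $b\vartheta'(bt)=-bw(t)+\frac12[\vartheta'(t)-\vartheta'(-t)]$, and the last term is independent of
$a-tu$. So $u$ is stationary if and only if $\E[bw(t)(a-tu)]=0$.

\noindent{\bf(i)} Let $r$ be the flip probability and $\alpha\in[\theta,\pi-\theta]$. On the flipped
samples use $w_\sigma|z|\le\sqrt\ell+(w_\sigma|z|-\sqrt\ell)_+$. Then \eqref{gamma} and \eqref{key} give
$\E[bw_\sigma(t)z]\ge2\sqrt\ell\,(R_1(\theta)-r)>0$.

\noindent{\bf(ii)} Take $\alpha=\theta$ and $b=\beta_\theta(t,z)$.

\noindent{\bf(iii)} Since $1/U$ is not a multiple of $w$, there is a bounded, compactly supported $\chi$
with $\E[w(t)\chi(t)]=0$ and $\E[\chi(t)/U(t)]<0$. For small $\mu>0$ define $U_\mu(t)>|t\cot\theta|$ by
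$\varphi(U_\mu)=\varphi(U)+\mu\chi$, and flip $y_\theta$ when $|z|>U_\mu(t)$. Then $\E[bz\,|\,t]=-4\mu\chi(t)$,
so $u$ is stationary. The flip probability $2\E Q(U_\mu(t))$ equals $R_1(\theta)$ at $\mu=0$ and has
derivative $2\E[\chi/U]<0$ there.
\end{proof}

\begin{remark}
The one-sided $\ell_1$, linear and logistic losses have constant weights, and the DC losses of \cite{CLP}
have compactly supported weights, so part (iii) applies to all of them. However, $w_\sigma$ is also the weight of
the one-sided loss $-2\int_0^\infty\min\{\max(0,-t),\varsigma\}\,w_\sigma'(\varsigma)\,d\varsigma$.
No single cap is optimal, but a mixture of caps is.
\end{remark}

\subsection{A uniform deviation bound}

\begin{lemma}\label{lem-dev}
Let $\Lambda\ge1$, $K\ge2$ and $0<\eta\le\varsigma\le1$. Let $\omega\!:\mathbb R\to[0,1]$ be a nonincreasing function
of $|t|$ with $\E\,\omega(t/2)^2\le\varsigma$. Suppose that $F\!:\mathbb R^2\times\{-1,1\}\to\mathbb R$ satisfies
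$|F(t,z,y)|\le\omega(t)(1+z^2)$ and
\[
 |F(t,z,y)-F(t',z',y)|\le\Lambda(1+|z|+|z'|)(|t-t'|+|z-z'|).
\]
If $m\eta^2/\varsigma\ge CK\log(\Lambda mn)$, then the following holds with probability at least
$1-Ce^{-cm\eta^2/\varsigma}$. For all $u,h,x$ supported on a common set of size at most $K$, with
$\|u\|_\Sigma\in[\frac12,2]$, $\|h\|_\Sigma=\|x\|_\Sigma=1$ and $\langle u,h\rangle_\Sigma=0$, the average over
$i$ of $F(\langle a_i,u\rangle,\langle a_i,h\rangle,\sgn\langle a_i,x\rangle)$ is within $\eta$ of its expectation.
\end{lemma}
\begin{proof}
For a fixed triple, $\langle a,u\rangle$ and $\langle a,h\rangle$ are independent, so $\E|F|^p\le\varsigma\,p!\,C^p$
for $p\ge2$. By Bernstein's inequality, a deviation above $\eta/4$ has probability at most $2e^{-cm\eta^2/\varsigma}$.
Let $\rho=(\Lambda mn)^{-C}$ with $C$ large. The set of triples contains a $\rho$-net, in the norm
$\|\cdot\|_\Sigma$, of size at most $n^K(9/\rho)^{3K}$. A union bound handles the net.

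Write $a=\Sigma^{1/2}g$. If $(u',h',x')$ is the net point nearest to $(u,h,x)$, the two values of $F$ differ by at most
\begin{equation}\label{envelope}
 2\Lambda\rho\|g\|(1+2\|g\|)+2\big(1+\langle a,h'\rangle^2\big)\mathbf 1\{|\langle a,x'\rangle|\le\rho\|g\|\}.
\end{equation}
The expectation of \eqref{envelope} is at most $C\Lambda\rho n+C(\rho\sqrt n)^{1/2}$, which is below $\eta/4$ because
$\eta\ge1/m$. With probability at least $1-e^{-m}$, all $\|g_i\|$ are at most $B:=\sqrt n+2\sqrt m$,
and then the first term of \eqref{envelope} is below $\eta/4$ on every sample. In the second term replace $\|g\|$ by $B$.
The resulting variable depends only on the net point, and its $p$th moment is at most $(\rho B)^{1/2}p!\,C^p$ for $p\ge1$.
Bernstein's inequality and the same union bound keep its average below $\eta/4$.
\end{proof}

Taking $F=z^2$ and $\varsigma=1$, we see that if $m\delta^2\ge CK\log(mn)$, then with probability at least
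$1-Ce^{-cm\delta^2}$,
\begin{equation}\label{rip}
 |\langle h,h'\rangle_m-\langle h,h'\rangle_\Sigma|\le\delta\|h\|_\Sigma\|h'\|_\Sigma
 \quad{\rm whenever}\ |\supp(h)\cup\supp(h')|\le K .
\end{equation}

\section{Decoding with the inverse hyperbolic sine loss}\label{sec3}

Throughout this section $\theta\in(0,\pi/2)$, $\epsilon\in(0,1/2]$, $r\le(1-\epsilon)R_1(\theta)$, and
$\sigma$ is given by \eqref{loss}. Signals are scaled to $\|x\|_\Sigma=1$. Let
$f(u):=\frac1m\sum_i\vartheta^\star_\sigma(b_i\langle a_i,u\rangle)$ and
\[
 D_u(h):=-\langle\nabla f(u),h\rangle=\frac1m\sum_{i=1}^mb_i\,w_\sigma(\langle a_i,u\rangle)\langle a_i,h\rangle .
\]

\subsection{The gradient of the empirical loss}

For $K\ge2$ and $0<\delta\le\epsilon/32$, let $\mathcal E(K,\delta)$ be the event that the conclusion of
Lemma \ref{lem-dev} holds
\begin{itemize}
\item for $yw_\sigma(t)z$ and $(w_\sigma(t)|z|-\sqrt\ell)_+$ with $\eta=\epsilon R_1(\theta)/6$, and
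\item for $z^2$ and $|z|-2(|z|-\sqrt\ell)_+$ with $\eta=\delta$.
\end{itemize}
For the first pair we may take $\omega=w_\sigma$, $\Lambda=1+1/\sigma$ and
$\varsigma=\min(1,\sqrt{2\pi}\sigma)$, which lies in $[2\theta/\pi,C\theta]$. Hence, when $\delta$ is a fixed
multiple of $\epsilon$,
\begin{equation}\label{event}
 \PP(\mathcal E(K,\delta))\ge1-Ce^{-cm\epsilon^2\theta}\quad{\rm provided\ that}\quad m\epsilon^2\theta\ge CK\log(mn).
\end{equation}

\begin{proposition}\label{prop-grad}
There is an absolute constant $c_0\in(0,1/4]$ such that the following holds on $\mathcal E(K,\delta)$.
Let $(x,b)$ be admissible, and let $u$ and $x$ be supported on a set $J$ with $|J|\le K$. Suppose that
$1/\|u\|_\Sigma\in[1-\delta,1+\delta]$ and that $\alpha:=\angle(u,x)$ satisfies
$\min(\alpha,\pi-\alpha)\ge(1+\epsilon/4)\theta$. Define $v$ by $x=(u/\|u\|_\Sigma)\cos\alpha+v\sin\alpha$. Then
\[
 D_u(v)\ge\epsilon R_1(\theta)\quad{\it and}\quad D_u(v)\ge c_0\epsilon|D_u(h)|
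\]
for all $h$ supported on $J$ with $\|h\|_\Sigma=1$.
\end{proposition}
\begin{proof}
Let $\varrho=\|u\|_\Sigma$ and $\tan\theta'=\varrho^{-1}\tan\theta$. Then $w_\sigma(\varrho t)=w_{\sigma/\varrho}(t)$ is
the weight associated with $\theta'$. By the concavity of $\arctan$ and Lemma \ref{lem-R1} (ii), we have
$\theta'\le(1+\delta)\theta$ and $R_1(\theta')\ge(1-\delta)R_1(\theta)$. So $\alpha\in[\theta',\pi-\theta']$ and
$R_1(\theta')-r\ge\frac34\epsilon R_1(\theta)$. Write $\gamma=\gamma_{\theta'}$.

First let $\langle h,u\rangle_\Sigma=0$. Without flips, a summand of $D_u(h)$ has expectation
$\gamma(\alpha)\langle v,h\rangle_\Sigma$. The flips change $D_u(h)$ by at most
\[
 2\sqrt\ell\,r+\frac2m\sum_{i=1}^m\big(w_\sigma(\langle a_i,u\rangle)|\langle a_i,h\rangle|-\sqrt\ell\big)_+ .
\]
By the definition of $\mathcal E(K,\delta)$ and the identity \eqref{key} for $\theta'$,
\begin{equation}\label{cone}
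 |D_u(h)-\gamma(\alpha)\langle v,h\rangle_\Sigma|
 \le\gamma(\theta')-2\sqrt\ell\,(R_1(\theta')-r)+\tfrac12\epsilon R_1(\theta)
 \le\gamma(\theta')-\epsilon R_1(\theta).
\end{equation}
Let $G:=\gamma(\alpha)-\gamma(\theta')$, which is nonnegative by \eqref{gamma}. Taking $h=v$ gives
$D_u(v)\ge G+\epsilon R_1(\theta)$. By \eqref{cone} and \eqref{gamma}, we also have $|D_u(h)|\le G+C\theta$.
Since $|t|w_\sigma(t)\le\min(\sigma,|t|)$, the radial part satisfies $|D_u(u)|\le\min(\sigma,\|u\|_m)\le C\theta$.
Thus $|D_u(h)|\le G+C\theta$ for every $h$ in the statement. The result follows from $R_1(\theta)\ge c\theta$.
\end{proof}

This already gives an error bound for the model of \cite{CLP} once its loss is replaced by \eqref{loss}.
As in that paper, $u$ is a \emph{$\tau$-stationary point} of $\min_{\|u\|=1}f(u)+\lambda\|u\|_0$ if it minimizes
$\frac12\|\cdot-y\|^2+\tau\lambda\|\cdot\|_0$ on the unit sphere for $y=u-\tau\nabla f(u)$.

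\begin{corollary}
Let $\Sigma=I$, $0<\tau\le1$ and $0<\lambda<\tau\epsilon^2R_1(\theta)^2/(7s)$. On $\mathcal E(K,\delta)$, for every
admissible pair, every $\tau$-stationary point $u$ with $\|u\|_0\le K-s$ is within angle $(1+\epsilon/4)\theta$ of $x$ or $-x$.
\end{corollary}
\begin{proof}
Let $S=\supp(u)$. Optimality on this support gives $y_S=\|y_S\|u_S$, and $\|y_S\|=1+\tau D_u(u)\le3$.
Adding an index $j\notin S$ does not help, so $(\|y_S\|^2+y_j^2)^{1/2}\le\|y_S\|+\tau\lambda$.
Hence $D_u(e^j)^2=y_j^2/\tau^2\le7\lambda/\tau$. If the conclusion failed, the vector $v$ of
Proposition \ref{prop-grad} would be orthogonal to $u$ and have at most $s$ nonzero entries outside $S$.
Then $D_u(v)\le\sqrt{7s\lambda/\tau}<\epsilon R_1(\theta)$, a contradiction.
\end{proof}

\subsection{The algorithm and its error}

To resolve the sign and to allow an unknown $\Sigma$, we follow the gradient in the geometry of $\|\cdot\|_m$.
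A sparse approximation of it is computed by $N$ steps of orthogonal matching pursuit. Set
\[
 \delta:=c_0\epsilon/8,\qquad\nu:=c_0\epsilon/4,\qquad\bar\alpha_j:=\tfrac\pi2(1-\nu^2/512)^j,
\]
and let $T$ be the least $j\ge0$ with $\bar\alpha_j\le(1+\epsilon)\theta$. Denote the columns of $\Phi$ by $\Phi_j$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} (inputs $\Phi,b,\theta,\epsilon,N$)
\smallskip\hrule\smallskip
\noindent{\bf Procedure} ${\rm Fit}(\psi,S_0)$. For $l=0,\ldots,N-1$, let $d^l$ minimize $\|\psi-\Phi d\|$ over
vectors supported on $S_l$, let $q_l:=\max_j|\langle\psi-\Phi d^l,\Phi_j\rangle|/(\sqrt m\|\Phi_j\|)$, and obtain
$S_{l+1}$ by adding a maximizing index to $S_l$. Return the $d^l$ with the smallest $q_l$.

\smallskip\noindent{\bf Initialization.} Set $d={\rm Fit}(b,\emptyset)$ and $u^0=d/\|d\|_m$.

\smallskip\noindent{\bf For} $j=0,\ldots,T-1$:
\begin{itemize}
\item[{\bf1.}] Set $\psi_i=b_iw_\sigma(\langle a_i,u^j\rangle)$ for all $i$, and $d={\rm Fit}(\psi,\supp(u^j))$.
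\item[{\bf2.}] Set $\widetilde u=u^j+\frac{\nu\bar\alpha_j}{32}\,d/\|d\|_m$ (or $\widetilde u=u^j$ if $d=0$), and
$u^{j+1}=\widetilde u/\|\widetilde u\|_m$.
\end{itemize}
\noindent{\bf Return} $u^T$.
\smallskip\hrule\medskip

\begin{lemma}\label{lem-fit}
Suppose that \eqref{rip} holds with $K\ge|S_0|+N+s$. Let $D(h):=\langle\psi,\Phi h\rangle/m$.
Let $\|v\|_\Sigma=1$, and let $v$ have at most $s$ nonzero entries outside $S_0$. If $D(v)>0$ and
$D(v)\ge c_0\epsilon|D(h)|$ for all $h$ supported on $S_N$ with $\|h\|_\Sigma=1$, then $d={\rm Fit}(\psi,S_0)$
is nonzero and $\langle d,v\rangle_\Sigma\ge\nu\|d\|_\Sigma$, provided that $N\ge64\kappa s/(c_0\epsilon)^2$.
\end{lemma}
\begin{proof}
Let $\Gamma:=D(v)/(c_0\epsilon)$, and let $d^N$ be the least squares fit on $S_N$. For $l\le N$, the normal equations give
$\|d^l\|_m^2=D(d^l)\le\Gamma\|d^l\|_\Sigma$. So $\|d^l\|_\Sigma\le2\Gamma$ and $\|d^l\|_m^2\le2\Gamma^2$.
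Since $\|d^{l+1}\|_m^2\ge\|d^l\|_m^2+q_l^2$, the returned index has $q_l^2\le2\Gamma^2/N$.
The residual is orthogonal to the columns in $S_0$, and therefore
\[
 |D(v)-\langle d,v\rangle_m|\le q_l\sum_{j\notin S_0}|v_j|\,\|e^j\|_m\le q_l\sqrt{2\kappa s}\le c_0\epsilon\Gamma/4 .
\]
By \eqref{rip}, $\langle d,v\rangle_\Sigma\ge\frac34c_0\epsilon\Gamma-2\delta\Gamma=2\nu\Gamma$, which is positive
and at least $\nu\|d\|_\Sigma$.
\end{proof}

\begin{theorem}\label{thm-one}
Let $\theta\in(0,\pi/2)$, $\epsilon\in(0,1/2]$ and $r\le(1-\epsilon)R_1(\theta)$. Suppose that
\begin{equation}\label{size}
 N\ge C\kappa\epsilon^{-2}s\quad{\it and}\quad m\ge C\epsilon^{-4}\theta^{-1}N\log(\pi/\theta)\log(mn).
\end{equation}
With probability at least $1-Ce^{-cm\epsilon^2\theta}$ over $\Phi$, Algorithm 1 satisfies
$\angle(u^T,x)\le(1+\epsilon)\theta$ for every admissible pair $(x,b)$.
\end{theorem}
\begin{proof}
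We have $T+1\le C\epsilon^{-2}\log(\pi/\theta)$. The indices used in one run, together with $\supp(x)$, number at most
$K:=s+(T+1)N$. By \eqref{event} we may work on $\mathcal E(K,\delta)$. We prove by induction that
$\alpha_j:=\angle(u^j,x)\le\bar\alpha_j$.

For the initialization, let $z_i=\langle a_i,x\rangle$. Since $\varphi(\sqrt\ell)=\varphi(0)/2$, we have
$\E[|z|-2(|z|-\sqrt\ell)_+]=2\sqrt\ell\,r^*$. Using $r\le(1-\epsilon)r^*$, we obtain
\[
 \frac1m\langle b,\Phi x\rangle\ge\frac1m\sum_{i=1}^m\big[|z_i|-2(|z_i|-\sqrt\ell)_+\big]-2\sqrt\ell\,r
 \ge2\sqrt\ell\,r^*\epsilon-\delta\ge\frac\epsilon2 .
\]
Also $|\langle b,\Phi h\rangle|/m\le\|h\|_m\le2\|h\|_\Sigma$ for $K$-sparse $h$. Lemma \ref{lem-fit} with $v=x$
gives $\alpha_0\le\pi/2$.

Now let $j<T$ and $\alpha_j\le\bar\alpha_j$. Put $\bar u=u^j/\|u^j\|_\Sigma$. If $d\ne0$, put $\bar d=d/\|d\|_\Sigma$.
By \eqref{rip}, $u^{j+1}$ is then a positive multiple of $\bar u+\eta\bar d$ for some
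$\eta\in[\nu\bar\alpha_j/64,\nu\bar\alpha_j/16]$. We distinguish two cases.

\noindent{\bf Case 1:} $\alpha_j<(1-\epsilon/4)\bar\alpha_j$. The step turns $u^j$ by at most $\nu\bar\alpha_j/8$.
Since $\nu\le\epsilon/16$, we get $\alpha_{j+1}\le\bar\alpha_{j+1}$.

\noindent{\bf Case 2:} $\alpha_j\ge(1-\epsilon/4)\bar\alpha_j$. Then $(1+\epsilon/4)\theta\le\alpha_j\le\pi/2$ and
$\sin\alpha_j\ge\bar\alpha_j/2$. Proposition \ref{prop-grad} and Lemma \ref{lem-fit} give $d\ne0$ and
$\langle\bar d,v\rangle_\Sigma\ge\nu$. Dividing by $1+\eta\langle\bar d,\bar u\rangle_\Sigma$, we see that $u^{j+1}$ is a positive
multiple of $\bar u+p$, where $\langle p,\bar u\rangle_\Sigma=0$, $\|p\|_\Sigma\le2\eta$ and $\langle p,v\rangle_\Sigma\ge\eta\nu/2$. Hence
\[
 \cos\alpha_{j+1}=\frac{\cos\alpha_j+\langle p,v\rangle_\Sigma\sin\alpha_j}{(1+\|p\|_\Sigma^2)^{1/2}}
 \ge\cos\alpha_j+\frac{\eta\nu\bar\alpha_j}4-2\eta^2
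 \ge\cos\bar\alpha_j+\frac{\nu^2\bar\alpha_j^2}{512}\ge\cos\bar\alpha_{j+1}.
\]
This completes the induction.
\end{proof}

\begin{remark}
The algorithm solves $(T+1)N$ least squares problems. If $N$ is the largest integer allowed by the second condition
in \eqref{size}, it uses neither $s$ nor $\kappa$, and the theorem applies once
$m\ge C\kappa\epsilon^{-6}(s/\theta)\log(\pi/\theta)\log(mn)$. For small $\theta$, order $s/\theta$ is necessary even without
flips \cite{JLBB13}. Choosing $\theta=\Theta_1(r/(1-\epsilon))$ with $\epsilon$ small brings the error
arbitrarily close to $\Theta_1(r)$ for every $r\in(0,r^*)$.
\end{remark}

\section{List decoding from $\widetilde O(s^k)$ measurements}

In this section $\Sigma=I$. A list decoder returns several vectors, and its error is that of the best one.

\begin{theorem}\label{thm-list}
Fix $k\ge1$, $r\ge0$ and $\theta\in(\Theta_k(r),\pi/2)$. There are a constant $C_1=C_1(k,r,\theta)$ and a
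polynomial-time decoder, given $s$ and returning at most $C_1$ vectors, with the following property. If
$m\ge C_1s^k\log^{k+1}(mn)$, then with probability at least $0.99$ over $\Phi$, for every admissible pair $(x,b)$
one of the returned vectors is within angle $\theta$ of $x$.
\end{theorem}

We first fix the parameters. By continuity, $\Delta:=\min_{\alpha\in[\theta,\pi/2]}R_k(\alpha)-r$ is positive.
By Lemma \ref{lem-dual} and compactness, there is a finite set $\mathcal P\subseteq\mathcal M_k$, depending only on
$k,r,\theta$, such that
\begin{equation}\label{cert}
 \min_{p\in\mathcal P}\E|y_\alpha-p|\le1-2r-\Delta\quad{\rm for\ all}\ \alpha\in[\theta,\pi/2].
\end{equation}
Its coefficients $\chi_j$ may be taken piecewise linear. Let $A\ge1$ bound all $|\chi_j|$, let $\mathcal X$ be
the set of functions $\chi_j/A$, and put
\[
 \eta:=\frac{\Delta}{2kA},\quad\omega:=\frac{\eta\sin\theta}5,\quad K_0:=\Big\lceil\frac{16s}{\omega^4}\Big\rceil,
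 \quad K:=K_0+s,\quad\tau_j:=\frac{\eta}{2K^{j/2}} .
\]
Let $H_j(a)$ be the Hermite tensor, that is, the symmetric tensor of order $j$ with
$\langle H_j(a),v^{\otimes j}\rangle=h_j(\langle a,v\rangle)$ for all unit $v$. Its entries are bounded by
$C_k(1+\|a\|_\infty)^j$, and $\E\langle H_j(a),W\rangle^2\le\|W\|_F^2$ for every tensor $W$. Here $C_k$ depends only on $k$,
and $\|W\|_1$ will denote the entrywise $\ell_1$-norm.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 2} (inputs $\Phi,b,s$)
\smallskip\hrule\smallskip
\noindent Start with the list $\{e^1,-e^1\}$ and perform $\lceil4/\omega^2\rceil$ rounds. In a round, do the following
for each $u$ present at its start, each $\chi\in\mathcal X$ and each $j\in\{1,\ldots,k\}$.
\begin{itemize}
\item[{\bf1.}] Form $V=\frac1m\sum_ib_i\chi(\langle a_i,u\rangle)H_j(a_i)$. Obtain $W$ from $V$ by setting to zero all entries
of absolute value below $\tau_j$.
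\item[{\bf2.}] Regard $W$ as an $n\times n^{j-1}$ matrix, and compute the left singular vectors $d$ of
$(I-uu^{\mathbb T})W$ with singular values at least $\eta/4$, keeping at most $64/\eta^2$ of them.
\item[{\bf3.}] For each such $d$ and each sign, keep the $K_0$ entries of $u\pm\omega d$ that are largest in
absolute value, normalize, and add the result to the list.
\end{itemize}
\hrule\medskip

\begin{lemma}\label{lem-list}
Under the assumptions of Theorem \ref{thm-list}, both statements below hold with probability at least $0.99$.
\begin{itemize}
\item[(i)] For all $j\le k$ and all tensors $W$ of order $j$,
$\frac1m\sum_i|\langle H_j(a_i),W\rangle|\le\|W\|_F+\frac{\tau_j}2\|W\|_1$.
\item[(ii)] For all orthonormal $u,v$ with $|\supp(u)\cup\supp(v)|\le K$ and all $x=u\cos\alpha+v\sin\alpha$ with
$\alpha\in[\theta,\pi/2]$, some $p\in\mathcal P$ satisfies
\[
 \frac1m\sum_{i=1}^m\big|\sgn\langle a_i,x\rangle-p(\langle a_i,u\rangle,\langle a_i,v\rangle)\big|\le1-2r-\frac\Delta2 .
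\]
\end{itemize}
\end{lemma}
\begin{proof}
{\bf(i)} Let $\zeta_i$ be independent random signs. Symmetrization, contraction, and the maximal inequality for the $n^j$
entries, which are sub-Gaussian given $\Phi$, yield
\[
 \E\sup_{\|W\|_1\le1}\Big[\frac1m\sum_i|\langle H_j(a_i),W\rangle|-\E|\langle H_j(a),W\rangle|\Big]
 \le2\,\E\Big\|\frac1m\sum_i\zeta_iH_j(a_i)\Big\|_\infty\le C_k\sqrt{\frac{\log^{j+1}(mn)}m}.
\]
For large $C_1$ this is below $\tau_j/(400k)$, and Markov's inequality gives (i) with probability at least $0.995$.

\noindent{\bf(ii)} By Chevet's inequality, the supremum of $\|\Phi v\|_{2k}$ over $K$-sparse unit vectors has expectation
at most $C_km^{1/(2k)}+C\sqrt{K\log n}$. Since $m\ge(K\log n)^k$, with probability at least $0.998$ we have
$\frac1m\sum_i\langle a_i,v\rangle^{2k}\le C_k$ for all these vectors. Let $p^B$ be obtained from $p$ by clipping $z$
to $[-B,B]$, where $B\ge1$. Then $|p-p^B|\le C_kAB^{-k}z^{2k}$. For a large constant $B$, the empirical mean and the
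expectation of $|p-p^B|$ are therefore both at most $\Delta/8$. The function $|y-p^B(t,z)|$ is bounded and Lipschitz.
Lemma \ref{lem-dev}, applied to a constant multiple of it with $\varsigma=1$, bounds its uniform deviation by $\Delta/4$ for all
$p\in\mathcal P$ with probability at least $0.998$. Now use \eqref{cert}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-list}:}
The list has bounded length and the running time is polynomial. We work on the event of Lemma \ref{lem-list} and take $\|x\|=1$.
One of $\pm e^1$ has nonnegative inner product with $x$. So it suffices to show that a member $u$ with
$\alpha:=\angle(u,x)\in[\theta,\pi/2]$ produces a member $u^+$ with $\langle u^+,x\rangle\ge\langle u,x\rangle+\omega^2/4$.

Write $x=u\cos\alpha+v\sin\alpha$. Admissibility gives $\frac1m\sum_ib_i\,\sgn\langle a_i,x\rangle\ge1-2r$.
By Lemma \ref{lem-list} (ii), $\frac1m\sum_ib_i\,p(\langle a_i,u\rangle,\langle a_i,v\rangle)\ge\Delta/2$ for some $p\in\mathcal P$.
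Hence one of the tensors in Step 1 satisfies $\langle V,v^{\otimes j}\rangle\ge\eta$. As
$\|v^{\otimes j}\|_1\le K^{j/2}$, we get $\langle W,v^{\otimes j}\rangle\ge\eta/2$. Moreover $\|W\|_1\le\|W\|_F^2/\tau_j$, so by
Lemma \ref{lem-list} (i),
\[
 \|W\|_F^2=\langle V,W\rangle\le\|W\|_F+\tfrac12\|W\|_F^2 .
\]
Thus $\|W\|_F\le2$, whichever signs were flipped.

Let $\sigma_l$ and $d_l$ be the singular values and left singular vectors of $(I-uu^{\mathbb T})W$. Then
$\sum_l\sigma_l^2\le4$, so Step 2 keeps every $d_l$ with $\sigma_l\ge\eta/4$. Since $v\perp u$, we have
$\sum_l\sigma_l^2\langle d_l,v\rangle^2=\|W^{\mathbb T}v\|^2\ge\eta^2/4$. The terms with $\sigma_l<\eta/4$ contribute at most
$\eta^2/16$. Therefore some kept vector $d$, with a suitable sign, has $\langle d,v\rangle\ge\eta/5$.
As $d\perp u$, this gives $\langle d,x\rangle\ge\omega$, and the unit vector $u'=(u+\omega d)/\sqrt{1+\omega^2}$ satisfies
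$\langle u',x\rangle\ge\cos\alpha+\omega^2/2$. The entries of $u'$ dropped in Step 3 are at most $K_0^{-1/2}$ in absolute value.
Dropping them lowers the inner product by at most $\sqrt{s/K_0}\le\omega^2/4$, and normalizing does not lower it.
\hfill$\Box$\medskip

\section{Matching lower bounds}

\subsection{Statistical query algorithms}

A statistical query (SQ) algorithm sees the law of a sample $(a,b)$ only through an oracle. Given a function $F$ with values in
$[0,1]$ and mean $p$, the oracle ${\rm VSTAT}(m)$ may return any number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$.
This is the standard counterpart of $m$ samples \cite{FGRVX17}.

\begin{theorem}\label{thm-sq}
Fix $k\ge1$, $\delta\in(0,1)$, $r>0$ and $0\le\theta'<\Theta_k(r)$. Let $s\to\infty$, $n\ge s^2$ and $m\le s^{k+1-\delta}$.
Consider a randomized algorithm that makes at most $M:=\exp(cs^{\delta/(k+1)})$ queries to ${\rm VSTAT}(m)$ and returns at most $M$
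vectors. There are an $s$-sparse signal $x$, a law of $(a,b)$ with $a\sim N(0,I)$ and $\PP\{b\ne\sgn\langle a,x\rangle\}\le r$,
and valid answers of the oracle, for which the algorithm returns a vector within angle $\theta'$ of $x$ with probability $o(1)$.
\end{theorem}
\begin{proof}
We may assume $m=\lfloor s^{k+1-\delta}\rfloor$. Let $\omega=(4m)^{-1/(k+1)}$ and take a prime $q\in[s/2,s)$.
Identify $q^2$ coordinates other than the first with $\mathbb F_q^2$. Let $\mathcal V$ consist of the normalized indicators of the graphs
of polynomials over $\mathbb F_q$ of degree at most $\omega q$. Distinct members have inner product in $[0,\omega]$, and
$\log_2|\mathcal V|\ge\omega q\ge s^{\delta/(k+1)}/4$.

Let $\theta=\Theta_k(r)$, and let $\beta$ attain the minimum in \eqref{Rk}. For $v\in\mathcal V$, define a law $P_v$ by
$a\sim N(0,I)$ and $\E[b\,|\,a]=\beta(t,\langle a,v\rangle)$, where $t=\langle a,e^1\rangle$. Its flip probability for the $s$-sparse signal
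$x_v=e^1\cos\theta+v\sin\theta$ is $R_k(\theta)\le r$. Let $P_0$ have the same law of $(t,b)$, with the other coordinates
independent of it, and let $L_v=dP_v/dP_0$. Given $(t,b)$, the function $L_v-1$ has no Hermite component of degree at most $k$
in $\langle a,v\rangle$. Also $\E_0L_v^2=\E\sum_bP_v(b|a)^2/P_0(b|t)\le2$. Since
$\E[h_i(\langle a,v\rangle)h_j(\langle a,v'\rangle)]=\mathbf 1\{i=j\}\langle v,v'\rangle^j$, it follows that
\begin{equation}\label{corr}
 |\E_0[(L_v-1)(L_{v'}-1)]|\le|\langle v,v'\rangle|^{k+1}.
\end{equation}

Let the oracle return $p_0=\E_0F$ whenever this answer is valid. Let $\mathcal V_F$ be the set of $v$ for which it is not,
and write $p_v=\E_vF$ and $\Delta_v=p_v-p_0$. For $v\in\mathcal V_F$,
\[
 2m\Delta_v^2>p_v(1-p_v)+|\Delta_v|\ge p_0(1-p_0)\ge{\rm Var}_0F .
\]
On the other hand, the Cauchy--Schwarz inequality and \eqref{corr} give
\[
 \Big(\sum_{v\in\mathcal V_F}|\Delta_v|\Big)^2\le{\rm Var}_0F\cdot\Big(|\mathcal V_F|+\frac{|\mathcal V_F|^2}{4m}\Big).
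\]
Hence $|\mathcal V_F|<4m$. For a fixed random seed, the algorithm therefore returns one and the same list for all but $4mM$ vectors $v$.

A unit vector $u$ within angle $\theta'$ of $x_v$ has $\langle u,v\rangle\ge c_1:=\cos\theta'-\cos\theta>0$. If this holds
for $N$ members of $\mathcal V$, summing them gives $N^2c_1^2\le N+N^2\omega$, so $N\le2/c_1^2$ for large $s$.
The success probability, averaged over $v$, is thus at most $(4m+2/c_1^2)M/|\mathcal V|=o(1)$.
\end{proof}

\subsection{All polynomial-time decoders}

Consider a sign matrix with $n'$ columns, whose rows are divided into $B'$ blocks of $L$ rows each.
Under $H_0$ its entries are independent and uniform. Under $H_1$ one chooses uniformly one row in each block and a set $S$
of $p$ columns, and resets the entries in their intersection to $1$. The following is the $k$-part bipartite planted clique
assumption of Brennan and Bresler \cite[Conjecture 2.3]{BB20}.

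\begin{conjecture}\label{conj}
Suppose that the numbers of rows and columns are polynomially related, $p=o(\sqrt{n'})$ and $B'=o(\sqrt{B'L})$.
Then no randomized polynomial-time test has error probability $o(1)$ under both $H_0$ and $H_1$.
\end{conjecture}

\begin{theorem}\label{thm-pc}
Assume Conjecture \ref{conj}. Fix $\delta\in(0,1)$, $r>0$ and $0\le\theta'<\Theta_1(r)$. There is a constant $\kappa=\kappa(r,\theta')$
for which the following holds. Let $s\to\infty$, $s\le m\le s^{2-\delta}$, $s^2=o(n)$ and $n\le s^{O(1)}$. Then no randomized
polynomial-time decoder, or list decoder, has error at most $\theta'$ with probability $1-o(1)$ for every $\Sigma$ of condition
number at most $\kappa$, every fixed $s$-sparse signal, and every rule for flipping at most $rm$ signs.
\end{theorem}
\begin{proof}
Choose $\theta\in(\theta',\Theta_1(r))$ and $\kappa>1$ with $R_1(\theta)+1/(2\sqrt\kappa)<r$. Put
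\[
 p=s-1,\quad n'=n-1,\quad L=\lceil s^{1-\delta/4}\rceil,\quad B=\lceil s^{1-\delta/2}\rceil,\quad B'=B+1 .
\]
These parameters satisfy the conditions of the conjecture, and $BL\ge m$. Let $\Lambda=\sqrt L\log s$ and
$\mu=\Lambda\sqrt{(\kappa-1)/p}=O(s^{-\delta/8}\log s)$. We turn a decoder into a test. The last block of the input is set aside until Step 4.

\smallskip\noindent{\bf Step 1: from signs to Gaussians.} Let $\varphi_1$ be the density of $N(\mu,1)$ conditioned on the set
$\{y\,|\,\varphi(y-\mu)\le\frac32\varphi(y)\}$, whose complement has probability at most $e^{-c/\mu^2}$. For large $s$ we have
$\varphi_1\le2\varphi$. In the first $B$ blocks, replace each $1$ by a sample of $\varphi_1$ and each $-1$ by a sample of
$2\varphi-\varphi_1$, and call the result $Y$. A uniform sign becomes exactly standard normal. Under $H_1$, condition on $S$ and on the
indicator $\xi\in\{0,1\}^{BL}$ of the chosen rows. Then $Y$ is within total variation $o(1)$ of $\mu\xi\mathbf 1_S^{\mathbb T}$ plus a
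standard Gaussian matrix.

\smallskip\noindent{\bf Step 2: the labels.} Draw $BL$ independent copies $(t_i,b_i)$ of $(t,\beta_\theta(t,z))$. Let $Z$ be block diagonal
with $B$ blocks of size $L\times L$. The entries of row $i$ inside its block are drawn independently from the law of $z$ given
$t=t_i$ and $\beta_\theta(t,z)=b_i$. Rejection sampling needs two trials per entry on average, so this takes polynomial time with
probability $1-o(1)$.

Because $\beta_\theta\in\mathcal B_1$, we have $\E[z\,|\,t,\beta_\theta]=0$. So, given all $(t_i,b_i)$, these entries are independent and
centered. Unconditionally each is standard normal. Let $Z'$ be a matrix of the same shape whose blocks have independent uniform signs.
By symmetrization and contraction,
\[
 \E\|Z\|\le2\,\E\max_{i,l}|Z_{il}|\cdot\E\|Z'\|\le C\sqrt{L\log s}.
\]
Thus $\|Z\|\le\Lambda$ with probability $1-o(1)$. Otherwise the test accepts $H_0$.

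\smallskip\noindent{\bf Step 3: the measurements.} With a fresh standard Gaussian matrix $G$, set
\[
 X=\Lambda^{-1}ZY+(I-\Lambda^{-2}ZZ^{\mathbb T})^{1/2}G,
\]
and give the decoder the rows $a_i=(t_i,X_i)$ and the signs $b_i$ for $i\le m$. Under $H_1$, up to total variation $o(1)$,
\[
 X=\sqrt{\kappa-1}\,(Z\xi)v^{\mathbb T}+G'\quad{\rm with}\quad v=\mathbf 1_S/\sqrt p,
\]
where $G'$ is standard Gaussian and independent of $Z$ and of all $(t_i,b_i)$. Since $\xi$ has exactly one nonzero entry in each block,
$z_i:=(Z\xi)_i$ is a single entry of row $i$. So the pairs $(t_i,z_i)$ are independent standard normal vectors, and $b_i=\beta_\theta(t_i,z_i)$.

Extend $v$ by a zero first coordinate. The $a_i$ are then independent samples of $N(0,\Sigma)$ with $\Sigma=I+(\kappa-1)vv^{\mathbb T}$.
The signal $x=e^1\cos\theta+\kappa^{-1/2}v\sin\theta$ is $s$-sparse and has $\|x\|_\Sigma=1$. The correlation between $\langle a_i,x\rangle$
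and $t_i\cos\theta+z_i\sin\theta$ is at least $\sqrt{1-1/\kappa}$, so their signs differ with probability at most
$\pi^{-1}\arcsin\kappa^{-1/2}\le1/(2\sqrt\kappa)$. By the law of large numbers, $(x,b)$ is admissible with probability $1-o(1)$.
The decoder therefore returns, with probability $1-o(1)$, a vector $u$ with $\angle(u,x)\le\theta'$. Scale it to $\|u\|=1$. Then
\[
 \cos\theta'\le\|u\|_\Sigma\cos\theta'\le\langle u,x\rangle_\Sigma\le\cos\theta+\sqrt\kappa\,\langle u,v\rangle\sin\theta,
\]
and hence $\langle u,v\rangle\ge c_1:=(\cos\theta'-\cos\theta)/\sqrt\kappa$.

\smallskip\noindent{\bf Step 4: the test.} Accept $H_1$ if some row of the last block has inner product at least $c_1\sqrt p/2$
with the last $n-1$ coordinates of some returned unit vector. Under $H_0$ that block is independent of the output. By Hoeffding's
inequality and a union bound, the test errs with probability at most $s^{O(1)}e^{-c_1^2p/8}$. Under $H_1$, given $S$, the chosen row of
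that block is independent of $u$. Its inner product with $u$ has mean $\sqrt p\,\langle u,v\rangle\ge c_1\sqrt p$ and variance at most $1$.
Both error probabilities tend to zero, contrary to Conjecture \ref{conj}.
\end{proof}

\subsection{Exhaustive search does better}

\begin{proposition}\label{prop-search}
Let $0<r<1/4$ and $\theta_0:=\arccos\sqrt{\cos2\pi r}$. Then $\theta_0<\Theta_1(r)$. For every $\theta>\theta_0$, if
$m\ge C(r,\theta)\,s\log(mn)$, a decoder with unlimited running time that knows $s$ and $r$, but not $\Sigma$, returns a single
vector within angle $\theta$ of $x$ for all admissible pairs, with probability at least $0.99$.
\end{proposition}
\begin{proof}
Fix a small $\epsilon>0$. Let $\mathcal F$ be the set of all $x'$ with $\|x'\|_\Sigma=1$ for which $(x',b)$ is admissible.
The sign vectors of two members differ in at most $2rm$ places. The disagreement sets of two $s$-sparse halfspaces form a class of
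VC dimension $O(s\log n)$. So, by the VC inequality, any two members make an angle of at most $2\pi r+\epsilon$.
The point $p$ of least norm in the closed convex hull of $\mathcal F$ then satisfies
$\langle p,x'\rangle_\Sigma\ge\|p\|_\Sigma^2\ge\cos(2\pi r+\epsilon)$. Hence $\cos\angle(p,x')\ge\sqrt{\cos(2\pi r+\epsilon)}$ for all
$x'\in\mathcal F$. By Maurey's sampling argument, $p$ is within $\epsilon$ of an average of $O(\epsilon^{-2})$ members.
The decoder searches the $O(s/\epsilon^2)$-sparse vectors for one whose smallest cosine with $\mathcal F$, computed in
$\langle\cdot,\cdot\rangle_m$, is largest. By \eqref{rip} these cosines are accurate to $O(\epsilon)$, which proves the second claim.

The first claim is clear for $r\ge r^*$. For $r<r^*$ take $\theta=\Theta_1(r)$. We must show that
$2\pi R_1(\theta)<\arccos(\cos^2\theta)$. Let $\xi=|t|\cot\theta$, and let $z'$ be an independent copy of $z$.
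The variables $t\cos\theta+z\sin\theta$ and $t\cos\theta+z'\sin\theta$ have correlation $\cos^2\theta$. Computing the probability that their
signs differ gives $\arccos(\cos^2\theta)=2\pi\E[Q(\xi)(1-Q(\xi))]$. It thus suffices to prove that
\[
 g(\xi):=Q(\xi)(1-Q(\xi))-2Q(U)>0\quad{\rm for}\ \xi\ge0,\ {\rm where}\ U=\sqrt{\ell+\xi^2}.
\]
We have $g(0)=1/4-r^*>0$ and $g(\infty)=0$. By \eqref{half}, $g'=-\varphi\psi$ with $\psi(\xi)=1-2Q(\xi)-\xi/U$, and
$\psi'(\xi)=U^{-3}(4U^3\varphi(U)-\ell)$. As $U^3\varphi(U)$ is unimodal and tends to zero, $\{\psi'>0\}$ is a bounded interval.
Since $\psi(0)=\psi(\infty)=0$, the function $\psi$ is first nonpositive and then positive. So $g$ is first nondecreasing and then
decreases strictly to zero, which shows that $g>0$.
\end{proof}

\section{Conclusion}

With a nearly linear number of measurements, the best loss against adversarial sign flips grows logarithmically on the
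violated samples, between the convex losses and the capped ones. Its error is given by \eqref{R1}, and efficient decoders cannot
improve on it below $s^{2-\delta}$ measurements, in the senses of Theorems \ref{thm-sq} and \ref{thm-pc}. For list decoding with
$\Sigma=I$, the error changes only when $m$ passes an integer power of $s$. In particular, SQ algorithms need $s^{3-o(1)}$ measurements
to tolerate a flip ratio of $r^*\approx0.239$. Three questions remain open: whether $\Theta_1(r)$ can be attained without
a bound on $r$, what the exact error of a single output is for $k\ge2$, and whether Theorem \ref{thm-pc} holds for $\Sigma=I$.

\end{document}
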